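\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\umu}{\underline{\mu}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\Large\textbf{Learning from Ambiguous Information\\ with a Single Posterior}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker has one prior over finitely many states, observes ambiguous signals, and keeps a single posterior in place of the signals she has seen. Each source of signals is a compact convex set of full-support interpretations on a finite signal set. We construct a procedure that applies Bayes' rule to a least informative interpretation, assembled state by state and chosen according to the current posterior and the list of sources consulted. It learns the state whenever some method with perfect memory can. If likelihood ratios are uniformly bounded, acting on its posterior after $n$ signals yields, in all finite decision problems at once, a worst-case loss within a factor polynomial in $n$ of the best attainable with perfect memory and commitment. These guarantees require beliefs to depend on the order of signals. With three or more states, there is a source from which the state can be learned, but not by any order-independent single-posterior procedure that is Bayesian on unambiguous signals. We characterize the sources from which such procedures can learn.
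\bigskip

\noindent\textit{Keywords}: ambiguous information; learning; non-dilation; divisibility; Hellinger transform

\noindent\textit{JEL Codes}: C44, D81, D83
\end{abstract}

\section{Introduction}
A signal is ambiguous when its distribution given the state is known only to lie in a set. Full-Bayesian updating (henceforth FB) responds to such a signal by turning one prior into many posteriors. Tang (2020) proposes the conditional maximum likelihood rule (henceforth CML), which avoids this dilation by always returning one posterior. He shows that CML is divisible, meaning that the order of independent signals is immaterial. He also shows that it learns the truth from symmetric binary signals of unknown accuracy when the true accuracy exceeds one half.

For a Bayesian, the posterior is all that needs to be remembered, whatever decision comes later. This paper asks whether one posterior can play that role when information is ambiguous. We show that it can, up to a polynomial factor in the loss when likelihood ratios are bounded, and that divisibility must be given up to achieve this.

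An example shows the difficulty. A decision maker (henceforth DM) wants to know which of three players is the best. Each day two players are drawn at random and she sees who wins. The best player wins each of his matches with probability $0.6$. In a match between the other two, the winning probability is only known to lie between $0.2$ and $0.8$. With perfect memory the problem is easy: in the long run, only the best player has a winning record against both rivals. But this method tracks three records, and a posterior has two degrees of freedom. A divisible extension of Bayes' rule must award points for each result and rank the players by their totals. A weaker player can then overtake the best one by beating the third player often enough. We show that no system of points avoids failure.

The remedy is to let the reading of a signal depend on the current belief. Suppose the DM thinks player 1 far more likely to be the best than player 2. To evaluate the hypothesis that player 3 is the best, she fills in its unspecified part by supposing that 1 beats 2 with probability close to $0.6$. Further wins of 1 over 2 then have almost no effect on the odds between 1 and 3.

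Section \ref{sec_model} turns this idea into the \emph{least informative interpretation rule} (henceforth LI). For each state, the DM picks one signal distribution that is possible in that state. She picks them so as to maximize her expected remaining uncertainty, and then applies Bayes' rule. In the \emph{reweighted} version (henceforth RLI), the measure of uncertainty is adjusted for the sources consulted so far. The adjustment does not depend on realized signals. With one repeated source, it depends only on the date.

Section \ref{sec_results} contains the results. States and signals are finite throughout, and sources are compact, convex and have full support. Our main result, Theorem \ref{thm_main}, compares RLI with a max-min planner who knows the decision problem and the horizon, remembers every signal, and can commit. If likelihood ratios are uniformly bounded, the DM's worst-case loss after $n$ signals is at most a polynomial in $n$ times the planner's. The polynomial is the same for all finite decision problems. Hence, whenever the planner's loss vanishes exponentially, the DM's vanishes at the same exponential rate. Theorem \ref{thm_learn} needs no uniform bound and shows that RLI learns the state whenever any method can. Proposition \ref{prop_rule} shows that, for one repeated source from which learning is possible, the state can be identified at the optimal exponential rate without knowing the date.

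Theorem \ref{thm_div} identifies the sources from which a divisible single-posterior extension of Bayes' rule can learn. With two states these are all the sources from which learning is possible. With three or more states they are not. Section \ref{sec_application} shows that LI keeps CML's qualitative predictions for signals of unknown accuracy, and bounds how far an information designer can mislead it.
\bigskip

\noindent\textbf{Related Literature.}
We take the setting, and the interest in non-dilation, divisibility and learning, from Tang (2020). Gul and Pesendorfer (2018) give another rule under which unambiguous events stay unambiguous, and Cripps (2018) studies divisibility without ambiguity. Epstein and Schneider (2007) and Reshidi, Thereze and Zhang (2025) study long-run learning with sets of posteriors. Cheng (2023) revises sets of data-generating processes using the whole sample. Che, Li and Luo (2026) study minimax-regret learning from signals of unknown precision.

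The closest mathematical work is in robust testing. For two hypotheses described by 2-alternating capacities, Huber and Strassen (1973) find one pair of distributions that is least favorable for all testing thresholds. This has no general analogue for more hypotheses (see Fau{\ss}, Zoubir and Poor 2021). For two convex hypotheses, tests based on Hellinger distance go back to Le Cam (1973) and Birg\'e (1984). The optimal error exponents against an adaptive adversary are known in that case (Brand\~ao et al.\ 2020; Mosonyi, Szil\'agyi and Weiner 2020). Several hypotheses can be handled by combining a separate test for every pair (Goldenshluger, Juditsky and Nemirovski 2015). The conditions and rates for identifying the state \emph{with perfect memory} are thus not new.

Fau{\ss}, Zoubir and Poor (2020) give sufficient conditions for exact minimax optimality in a given sequential testing problem. Their least favorable distributions depend on the current likelihood ratios and are maximally similar according to the solution of that problem's Bellman equation. The idea of a belief-dependent least informative interpretation is already in their work, and it is related to the maximum entropy games of Gr\"unwald and Dawid (2004). We add an explicit choice that uses no knowledge of the problem, the horizon or future sources and is nearly optimal for all problems at once. We also prove that order dependence is necessary.

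Our proofs use the method of mixtures (Robbins 1970), a volume argument from universal portfolios (Blum and Kalai 1999) and a determinant argument from online optimization (Hazan, Agarwal and Kale 2007). Lemma \ref{lm_chernoff} is a finite-sample version, for non-identical bounded signals, of the multivariate Chernoff theorem of Mishra, Nussbaum and Wilde (2023). The tournament example adapts Condorcet's (1785) objection to scoring rules, and the link between divisibility and scoring parallels Young (1975).

Section \ref{sec_framework} sets up the framework. Sections \ref{sec_model}--\ref{sec_application} proceed as described above. Section \ref{sec_discussion} examines further properties that conflict with learning, and Section \ref{sec_conclusion} concludes. The Appendix holds the proofs of the propositions and theorems.

\section{Framework}\label{sec_framework}
\subsection{Preliminary}
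The state space $S$ has $m$ elements, with $2\le m<\infty$. For a finite set $X$, we write $\Delta(X)$ for the distributions on $X$ and $\Delta^o(X)$ for those with full support. The point mass on $s$ is $e_s$. The segment joining $e_s$ and $e_{s'}$, for $s\ne s'$, is an \emph{edge} of $\Delta(S)$. For $x\in\R^S_{++}$, $\alpha\in\Delta(S)$ and $\nu\in\Delta^o(S)$, let
\[
x^\alpha=\prod_{s}x(s)^{\alpha(s)},\qquad (\nu*x)(s)=\frac{\nu(s)x(s)}{\sum_{s'}\nu(s')x(s')}.
\]
The map $x\mapsto x^\alpha$ is concave and homogeneous of degree one. The DM's prior is $\mu_0=\mu\in\Delta^o(S)$, and $\umu=\min_s\mu(s)$.

\subsection{Sources, Procedures and Decision Problems}
An \emph{interpretation} of a finite signal set $\Theta$ is a family $c=(c(\cdot|s))_{s\in S}$ of distributions in $\Delta^o(\Theta)$. A \emph{source} is a nonempty, compact and convex set $\C$ of interpretations of one signal set. It is \emph{unambiguous} if it is a singleton. Define
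\[
\C^s=\{c(\cdot|s):c\in\C\},\qquad \widehat{\C}=\prod_{s\in S}\C^s .
\]
We do not assume $\C=\widehat\C$. A source is \emph{separated} if the sets $\C^s$ are pairwise disjoint. It is \emph{$B$-bounded} if $c(\theta|s)\le B\,c(\theta|s')$ for all $c\in\widehat\C$ and all $\theta,s,s'$. Every source is $B$-bounded for some $B\ge1$.

Fix a sequence of sources $\C_1,\C_2,\dots$, whose signal sets may differ. At date $n$ the DM observes a signal $\theta_n$ from $\C_n$. An \emph{$s$-scenario} is a probability law $\sigma$ for the signals under which, after every history, the conditional law of $\theta_n$ belongs to $\C_n^s$. The true interpretation may therefore change over time and react to past signals.

A \emph{procedure} is a map $\Gamma$ that generates beliefs recursively by
\[
\mu_n=\Gamma(\mu_{n-1},\theta_n;\C_1,\dots,\C_n)\in\Delta^o(S).
\]
Past signals enter only through $\mu_{n-1}$, and beliefs never dilate. A procedure is an \emph{updating rule} if it does not depend on $\C_1,\dots,\C_{n-1}$. For example, CML is the updating rule $\mu_n=\mu_{n-1}*x$ with $x(s)=\max_{c\in\C_n}c(\theta_n|s)$. We use three properties.
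\begin{itemize}
\item A procedure \emph{extends Bayes' rule} if $\mu_n=\mu_{n-1}*c(\theta_n|\cdot)$ whenever $\C_n=\{c\}$.
\item It is \emph{divisible} if, for every prior, permuting a list $(\C_1,\theta_1),\dots,(\C_n,\theta_n)$ never changes $\mu_n$.
\item It \emph{learns from} a sequence of sources if $\mu_n(s)\to1$ almost surely for every prior, every $s$ and every $s$-scenario. Learning from $\C$ refers to the sequence $\C,\C,\dots$.
\end{itemize}

A \emph{decision problem} is a loss function $r:A\times S\to\R_+$ with $A$ finite and nonempty. A \emph{plan} $\delta$ assigns a lottery over $A$ to each history $h=(\theta_1,\dots,\theta_n)$. Given interpretations $c_1,\dots,c_n$, write $c(h|s)=\prod_t c_t(\theta_t|s)$. Our benchmark is
\[
R_n(r)=\inf_\delta\ \sup_{c_1\in\C_1,\dots,c_n\in\C_n}\ \sum_{s,h,a}\mu(s)\,c(h|s)\,\delta(a|h)\,r(a,s).
\]
To relate it to max-min utility, take a utility function $u$ and let $r(a,s)=\max_{a'}u(a',s)-u(a,s)$. The prior over $S$ is unambiguous, so $R_n(r)$ is the gap between the full-information utility and the highest ex-ante max-min utility of any plan.

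\section{Model}\label{sec_model}
\subsection{LI Updating}
Outside the symmetric case, CML can be led to the wrong state.
\medskip

\noindent\textbf{Example 1.} There are two states and two signals. The first signal has probability $0.6$ in state $s$ and a probability in $[0.1,0.5]$ in state $s'$. This source is separated. CML multiplies the odds on $s$ by $6/5$ after the first signal and by $4/9$ after the second. Since $(6/5)^{3}(4/9)^{2}<1$, in state $s$ the belief converges almost surely to $s'$.
\medskip

We measure how uninformative an interpretation is by its Hellinger transform. For $\alpha\in\Delta(S)$, let
\[
H_c(\alpha)=\sum_\theta c(\theta|\cdot)^\alpha,\qquad \overline H_\C(\alpha)=\max_{c\in\widehat\C}H_c(\alpha).
\]
Both are continuous and log-convex in $\alpha$, take values in $(0,1]$, and equal $1$ at the vertices. Also, $H_c(\alpha)$ is concave in $c$. A \emph{weight} is a finite Borel measure $w$ on $\Delta(S)$ with an atom in the relative interior of each edge. The \emph{basic weight} puts unit mass on the midpoint of each edge.

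\begin{definition}
Given a belief $\nu$ and a source $\C$, LI with weight $w$ selects
\begin{equation}\label{eq_li}
c^*\in\arg\max_{c\in\widehat\C}\int\nu^\alpha H_c(\alpha)\,dw(\alpha)
\end{equation}
and updates $\nu$ to $\nu_\theta=\nu*c^*(\theta|\cdot)$ after signal $\theta$.
\end{definition}

The concave function $\nu\mapsto\int\nu^\alpha dw$ measures uncertainty. The objective in (\ref{eq_li}) is its expected value at the Bayesian posterior under $c$. LI clearly extends Bayes' rule. Its key property holds under every signal distribution that the source allows, whether or not $c^*$ is correct.

\begin{proposition}\label{prop_step}
The posteriors $\nu_\theta$ do not depend on which maximizer is selected. For every $s\in S$ and $p\in\C^s$,
\[
\sum_\theta p(\theta)\int\alpha(s)\frac{\nu_\theta^\alpha}{\nu_\theta(s)}\,dw(\alpha)\ \le\ \int\alpha(s)\frac{\nu^\alpha}{\nu(s)}\,\overline H_\C(\alpha)\,dw(\alpha).
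\]
\end{proposition}

With the basic weight, the proposition implies that $\sum_{s'\ne s}\sqrt{\mu_n(s')/\mu_n(s)}$ is a supermartingale in every $s$-scenario.
\medskip

\noindent\textbf{Example 2.} In the three-player tournament, let $i$ and $j$ be the players other than $s$. LI with the basic weight supposes that, in state $s$, the odds that $i$ beats $j$ are
\[
\left(\frac{\sqrt{0.6\,\nu(i)}+\sqrt{0.4\,\nu(j)}}{\sqrt{0.4\,\nu(i)}+\sqrt{0.6\,\nu(j)}}\right)^{2}.
\]
This follows because $a\sqrt y+b\sqrt{1-y}$ is maximized at $y/(1-y)=a^2/b^2$. As $\nu(i)/\nu(j)$ grows, the winning probability approaches $0.6$, as described in the Introduction.

\subsection{Reweighting}
A fixed weight does not account for the fact that some distinctions between states can be learned faster than others. We correct for this by dividing the weight on each $\alpha$ by the reduction in uncertainty that the sources guarantee at $\alpha$. Let
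\[
\Pi_n(\alpha)=\prod_{t=1}^n\overline H_{\C_t}(\alpha),\qquad \Pi_0=1.
\]
Let $w_0$ be the sum of the basic weight and the uniform probability measure on $\Delta(S)$.

\begin{definition}
RLI is the procedure that applies LI at date $n$ with the weight $dw_n=dw_0/\Pi_n$.
\end{definition}

Proposition \ref{prop_step} implies that, under RLI and in every $s$-scenario,
\begin{equation}\label{eq_M}
M_n=\int\alpha(s)\frac{\mu_n^\alpha}{\mu_n(s)\,\Pi_n(\alpha)}\,dw_0(\alpha)
\end{equation}
is a nonnegative supermartingale. Since $\int\alpha(s)\,dw_0=1/m+(m-1)/2$, we have $M_0\le m/\umu$.

\section{Characterization}\label{sec_results}
\subsection{Efficiency in All Decision Problems}
Given $r$, let $a_n$ be any action that minimizes $\sum_s\mu_n(s)r(a,s)$.

\begin{theorem}\label{thm_main}
Suppose that every source in the sequence is $B$-bounded and that the DM follows RLI. Let
\[
K=\frac{2m^3B^2}{\umu^3},\qquad k=m+\frac{B^4m(m+1)}{2}.
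\]
For every state $s$ and every $s$-scenario $\sigma$, the following hold.
\begin{enumerate}
\item For all $n\ge1$ and all decision problems $r$,
\[
\E_\sigma\, r(a_n,s)\le K(n+1)^kR_n(r).
\]
\item For each $\epsilon>0$, there is an event of probability at least $1-\epsilon$ on which
\[
r(a_n,s)\le \epsilon^{-1}K(n+1)^kR_n(r)
\]
holds simultaneously for all $n\ge1$ and all decision problems $r$.
\end{enumerate}
\end{theorem}

Acting on the RLI posterior is itself a plan, so its worst-case loss lies between $R_n(r)$ and $K(n+1)^kR_n(r)$. The constants do not depend on the actions, the stakes or the sizes of the signal sets. In particular, the stakes may grow or shrink exponentially with $n$. By part 2, the guarantee survives when the problem and the date are chosen after the signals are seen. The theorem is informative when $R_n(r)$ is small relative to the stakes, as when it decays exponentially. We have not tried to optimize $k$.

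The proof runs through an explicit formula. Define
\begin{equation}\label{eq_W}
G_r(x)=\min_a\sum_sx(s)r(a,s),\qquad
\Lambda_n(\nu)=\max_{\alpha\in\Delta(S)}\frac{\nu^\alpha}{\Pi_n(\alpha)},\qquad
W_n(r)=\sup_{\nu\in\Delta^o(S)}\frac{G_r(\nu)}{\Lambda_n(\nu)}.
\end{equation}
Roughly, $1/\Lambda_n(\nu)$ is the probability with which nature can leave any observer at least as uncertain as $\nu$, and $G_r(\nu)$ is the cost of that uncertainty. We show that $R_n(r)$ is at least $W_n(r)$ divided by a polynomial. On the other side, the DM's realized loss is at most $W_n(r)\Lambda_n(\mu_n)/\mu_n(s)$. The factor multiplying $W_n(r)$ does not involve $r$, and it is at most a polynomial times the supermartingale $M_n$. As a by-product, $W_n(r)$ determines $R_n(r)$ up to polynomial factors.

\subsection{Learnability}
We now drop the uniform bound. For $s\ne s'$, let
\[
\rho_t(s,s')=\max_{p\in\C_t^s,\ q\in\C_t^{s'}}\sum_\theta\sqrt{p(\theta)q(\theta)}.
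\]

\begin{theorem}\label{thm_learn}
For any sequence of sources, the following are equivalent.
\begin{enumerate}
\item RLI learns from the sequence.
\item There are guesses $\hat s_n(\theta_1,\dots,\theta_n)\in S$ such that $\sigma(\hat s_n=s)\to1$ for every $s$ and every $s$-scenario $\sigma$.
\item $\prod_{t=1}^\infty\rho_t(s,s')=0$ for all $s\ne s'$.
\end{enumerate}
\end{theorem}

Condition 3 is the worst-case form of Kakutani's (1948) criterion. For one repeated source, it says that the source is separated. In that case the DM does not need to know the date in order to identify the state quickly. On each edge, pick a minimizer of $\overline H_\C$ in the relative interior. One exists because $\overline H_\C\le1$, with equality at the vertices. Let $w_\C$ put unit mass on each of these points, and let $\rho_\C$ be the largest of the minimal values.

\begin{proposition}\label{prop_rule}
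The updating rule that applies LI with weight $w_\C$ to each source $\C$ learns from every separated source. For a separated source $\C$ and the problem of guessing the state, $r(a,s)=\mathbf 1\{a\ne s\}$, we have $\rho_\C<1$ and
\[
\sup_{s,\sigma}\E_\sigma\, r(a_n,s)=O(\rho_\C^{\,n}),\qquad \lim_{n\to\infty}R_n(r)^{1/n}=\rho_\C,
\]
where the supremum is over states $s$ and $s$-scenarios $\sigma$.
\end{proposition}

\subsection{Divisibility}
\begin{definition}
A source $\C$ is scorable if there is a function $v:\Theta\times S\to\R$ such that
\[
\sum_\theta p(\theta)\big(v(\theta,s)-v(\theta,s')\big)>0\qquad\text{for all }s\ne s'\text{ and }p\in\C^s.
\]
\end{definition}

In words, each signal awards points to the states, and the true state always earns the most on average.

\begin{theorem}\label{thm_div}
\leavevmode
\begin{enumerate}
\item If $\C$ is scorable, some divisible updating rule that extends Bayes' rule learns from $\C$.
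\item If $\C$ is not scorable, no divisible procedure that extends Bayes' rule learns from $\C$. Moreover, there is $\eta>0$, depending only on $\C$, with the following property. For every such procedure, prior and $n\ge1$, there are $s$ and $p\in\C^s$ such that $\mu_n(s)\le1/2$ with probability at least $\eta$ when the signals are i.i.d.\ with law $p$.
\item If $m=2$, every separated source is scorable. For each $m\ge3$, some separated source is not scorable.
\end{enumerate}
\end{theorem}

Consider extensions of Bayes' rule that keep one posterior. With two states, divisibility does not shrink the class of sources from which they can learn. With three or more states it does, even if the true interpretation never changes. The proof uses divisibility only to show that the likelihoods applied to a signal cannot depend on the current belief. So, for learning from every separated source, some dependence of interpretation on belief is necessary.

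\section{Application}\label{sec_application}
\subsection{Signals of Unknown Accuracy}
Take two states and two signals, with a symmetric accuracy in $[\underline q,\overline q]\subset(0,1)$, where $\underline q<\overline q$ and $\underline q+\overline q\ge1$. The first signal has probability $y\in[\underline q,\overline q]$ in the first state and $y'\in[1-\overline q,1-\underline q]$ in the second.

If $\underline q\le1/2$, the choice $y=y'=1/2$ gives $H_c\equiv1$, and LI does not update. If $\underline q>1/2$, then $H_c(\alpha)$ is nonincreasing in $y$ and nondecreasing in $y'$, so LI uses accuracy $\underline q$. For every weight, the DM thus acts as if the accuracy were $\max\{\underline q,1/2\}$. She ignores the signal when $\underline q+\overline q=1$. Otherwise she reacts less than she would to the average accuracy. These are the two patterns, found by Shishkin and Ortoleva (2019) and Liang (2019), that Tang (2020) explains with CML.

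\subsection{Information Design}
Tang (2020) shows that, under a genericity assumption, a designer facing a CML agent can approach her ideal payoff. LI with the basic weight limits such manipulation. Proposition \ref{prop_step} applies after every history, so the designer may choose each source and its true interpretation after seeing all earlier signals. By Ville's inequality for nonnegative supermartingales, in state $s$ and for every $T>0$,
\[
\Pr\Big(\frac{\mu_n(s')}{\mu_n(s)}\ge T\text{ for some $n$ and some $s'\ne s$}\Big)\le\frac1{\sqrt T}\sum_{s'\ne s}\sqrt{\frac{\mu(s')}{\mu(s)}} .
\]
With two equally likely states, no design gives the false state odds of $100$ to $1$ with probability above $1/10$.

\section{Discussion}\label{sec_discussion}
\subsection{Sets of Posteriors}
Dilation does not repair the failure in Theorem \ref{thm_div} if updating is monotone. Let $\Gamma(\mathcal Q,\theta;\C)$ map nonempty compact convex sets $\mathcal Q\subseteq\Delta^o(S)$ to sets of the same kind. Suppose that it is divisible, applies Bayes' rule to each member of $\mathcal Q$ when $\C$ is unambiguous, and is monotone in $\mathcal Q$ under inclusion.

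Let $\iota$ be the uniform belief, and pick $x_\theta\in\Gamma(\{\iota\},\theta;\C)$ for each $\theta$. Any $\nu$ is reached from $\iota$ by an unambiguous signal, so divisibility gives $\nu*x_\theta\in\Gamma(\{\nu\},\theta;\C)$. By monotonicity and induction, the posterior set at date $n$ contains $\mu*(x_{\theta_1}\cdots x_{\theta_n})$. Suppose that $\C$ is not scorable. By Step 2 in the proof of Theorem \ref{thm_div}, in some scenario this belief gives the true state at most $1/2$ with probability at least $\eta$.

\subsection{Two Other Obstacles to Learning}
LI uses the likelihoods of signals that did not occur. It therefore violates Tang's axiom of independence of irrelevant signals (IIS), which FB and CML satisfy. In our notation, IIS says that the update after $\theta$ depends on $\C$ only through the set $\{c(\theta|\cdot):c\in\C\}$. The violation is unavoidable, even with two states.
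\medskip

\noindent\textbf{Example 3.} There are six signals. Let $P$ be the set of distributions in $[1/9,2/9]^6$ that give the first three signals total probability $5/9$. Define $Q$ in the same way with $4/9$. The sources $P\times Q$ and $Q\times P$ are separated. In both, every signal has the set of likelihood vectors $[1/9,2/9]^2$. An updating rule satisfying IIS therefore produces the same beliefs under the two sources. A scenario for the first state under one source is a scenario for the second state under the other, so the rule cannot learn from both.
\medskip

Because LI selects from $\widehat\C$ rather than $\C$, its posterior can lie outside the FB set. Tang observes the same of CML. This too is unavoidable for an updating rule that learns from every separated source.
\medskip

\noindent\textbf{Example 4.} Let $\C$ be the convex hull of the following two interpretations.
\[
\begin{array}{c|ccc} c^1&\theta&\theta'&\theta''\\\hline s&0.6&0.2&0.2\\ s'&0.4&0.4&0.2\end{array}
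\qquad\qquad
\begin{array}{c|ccc} c^2&\theta&\theta'&\theta''\\\hline s&0.2&0.2&0.6\\ s'&0.1&0.3&0.6\end{array}
\]
The probability of $\theta''$ reveals the mixture, and then that of $\theta$ reveals the state. Hence $\C$ is separated. But $\theta''$ is uninformative under every interpretation, so an updating rule that stays in the FB set ignores it. The remaining signals are fair coin tosses both in state $s$ under $c^2$ and in state $s'$ under $c^1$. The rule cannot learn in both scenarios.

\section{Conclusion}\label{sec_conclusion}
In our finite, convex, full-support setting, one posterior and the list of sources suffice to learn the state whenever it can be learned. With bounded likelihood ratios, they also suffice to come within a polynomial factor of the max-min benchmark in every finite decision problem. With three or more states, an extension of Bayes' rule can do this only if the order of signals matters.

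Two questions remain open. We do not know the smallest possible factor in Theorem \ref{thm_main}. Nor do we know whether an updating rule, with no record of past sources, can satisfy Theorems \ref{thm_main} and \ref{thm_learn}. Proposition \ref{prop_rule} removes the record only for identifying the state from one repeated source.

\section{Appendix: Proofs of Propositions and Theorems}

\begin{proof}[Proof of Proposition \ref{prop_step}]
The objective in (\ref{eq_li}) is continuous and concave on a compact convex set, so a maximizer exists. Let $c$ and $c'$ be two maximizers. Their average is also a maximizer. Hence, for each $\theta$ and each atom $\alpha$ of $w$, the concave map $x\mapsto x^\alpha$ satisfies the midpoint inequality with equality at $c(\theta|\cdot)$ and $c'(\theta|\cdot)$. For an atom interior to the edge joining $e_s$ and $e_{s'}$, the equality case of H\"older's inequality gives $c(\theta|s)/c(\theta|s')=c'(\theta|s)/c'(\theta|s')$. Every edge has such an atom, so the posteriors coincide.

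Since $\widehat\C$ is a product of convex sets, we may move $c^*(\cdot|s)$ toward $p$ and leave the other states unchanged. The derivative of the objective in this direction is nonpositive:
\[
\sum_\theta\big(p(\theta)-c^*(\theta|s)\big)\int\alpha(s)\frac{\nu^\alpha\,c^*(\theta|\cdot)^\alpha}{c^*(\theta|s)}\,dw\le0 .
\]
By homogeneity,
\[
\frac{\nu^\alpha c^*(\theta|\cdot)^\alpha}{\nu(s)c^*(\theta|s)}=\frac{\nu_\theta^\alpha}{\nu_\theta(s)}.
\]
Dividing the first display by $\nu(s)$ and rearranging gives
\[
\sum_\theta p(\theta)\int\alpha(s)\frac{\nu_\theta^\alpha}{\nu_\theta(s)}\,dw\le\int\alpha(s)\frac{\nu^\alpha}{\nu(s)}H_{c^*}(\alpha)\,dw .
\]
Finally, $H_{c^*}\le\overline H_\C$.
\end{proof}

The lower bound on $R_n$ rests on a converse to Chernoff's inequality.

\begin{lemma}\label{lm_chernoff}
Let $c_1,\dots,c_n$ be interpretations with $c_t(\theta|s)\le Bc_t(\theta|s')$ for all $t,\theta,s,s'$. Let $k_0=B^4m(m+1)/2$. For every $x\in\R^S_{++}$,
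\[
\sum_h\min_s x(s)c(h|s)\ \ge\ \frac{1}{2(n+1)^{k_0}}\ \min_{\alpha\in\Delta(S)}x^\alpha\prod_{t=1}^nH_{c_t}(\alpha).
\]
\end{lemma}

\begin{proof}
Fix a state $s_0$ and draw the signals independently from $c_t(\cdot|s_0)$. Define independent random vectors $X_t\in\R^S$ by $X_t(s)=\log\big(c_t(\theta_t|s)/c_t(\theta_t|s_0)\big)$, so that $|X_t(s)|\le\log B$. Let $Z_0=\log x$ and $Z_t=Z_{t-1}+X_t$. The left side of the lemma equals $\E\exp(\min_sZ_n(s))$.

For $\alpha\in\R^S$, let $\psi_t(\alpha)=\log\E e^{\alpha\cdot X_t}$. On $\Delta(S)$ we have $\psi_t=\log H_{c_t}$. The gradient and Hessian of $\psi_t$ at $\alpha$ are the mean and covariance of $X_t$ under the tilted law with density $e^{\alpha\cdot X_t-\psi_t(\alpha)}$. For $\alpha\in\Delta(S)$, this density lies in $[B^{-2},B^2]$. A variance is a minimal mean squared deviation, so tilting changes the variance of any linear function of $X_t$ by a factor in the same interval. With $V_t=B^{-2}\operatorname{Cov}(X_t)$, it follows that
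\begin{equation}\label{eq_hess}
V_t\preceq\nabla^2\psi_t(\alpha)\preceq B^4V_t\quad\text{for }\alpha\in\Delta(S),\qquad \tr V_t\le \frac{m(\log B)^2}{B^2}\le m .
\end{equation}
For $0\le t\le n$, define
\[
F_t(\alpha)=\tfrac12\|\alpha\|_2^2+\sum_{j=t+1}^n\psi_j(\alpha),\quad
\Sigma_t=I+\sum_{j=t+1}^nV_j,\quad
\Phi_t(z)=\min_{\alpha\in\Delta(S)}\{\alpha\cdot z+F_t(\alpha)\}.
\]
Then $\nabla^2F_t\succeq\Sigma_t$ on $\Delta(S)$. For $t\ge1$, let $\tau_t=\tr(\Sigma_t^{-1}V_t)$.

\emph{Step 1: for all $z$ and $1\le t\le n$,}
\begin{equation}\label{eq_onestep}
\E\, e^{\Phi_t(z+X_t)}\ge e^{\Phi_{t-1}(z)-B^4\tau_t/2}.
\end{equation}
Let $\beta$ attain the minimum that defines $\Phi_{t-1}(z)$. Take $\alpha\in\Delta(S)$, and put $d=\alpha-\beta$ and $g=X_t-\nabla\psi_t(\beta)$. Since $F_{t-1}=\psi_t+F_t$, optimality of $\beta$ gives
\[
\big(z+\nabla\psi_t(\beta)+\nabla F_t(\beta)\big)\cdot d\ge0 .
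\]
Together with Taylor's theorem for $F_t$, this yields
\begin{align*}
\alpha\cdot(z+X_t)+F_t(\alpha)
&\ge\beta\cdot(z+X_t)+F_t(\beta)+g\cdot d+\tfrac12d^\top\Sigma_td\\
&\ge\Phi_{t-1}(z)+\beta\cdot X_t-\psi_t(\beta)-\tfrac12g^\top\Sigma_t^{-1}g .
\end{align*}
Minimize over $\alpha$, exponentiate and take expectations. Writing $\E_\beta$ for expectation under the tilted law, Jensen's inequality gives
\[
\E\, e^{\Phi_t(z+X_t)}\ge e^{\Phi_{t-1}(z)}\,\E_\beta\, e^{-\frac12g^\top\Sigma_t^{-1}g}
\ge \exp\Big(\Phi_{t-1}(z)-\tfrac12\tr\big(\Sigma_t^{-1}\nabla^2\psi_t(\beta)\big)\Big).
\]
Now (\ref{eq_onestep}) follows from (\ref{eq_hess}).

\emph{Step 2: $\sum_t\tau_t\le m(m+1)\log(n+1)$.}
Since $\Sigma_t\succeq I$, we have $0\le\tau_t\le m$. As $\log(1+\tau)\ge\tau/(1+\tau)$, this gives $\tau_t\le(m+1)\log(1+\tau_t)$. Moreover,
\[
\frac{\det\Sigma_{t-1}}{\det\Sigma_t}=\det\big(I+\Sigma_t^{-1/2}V_t\Sigma_t^{-1/2}\big)\ge1+\tau_t .
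\]
Hence $\sum_t\tau_t\le(m+1)\log\det\Sigma_0$. The claim follows from $\det\Sigma_0\le(\tr\Sigma_0/m)^m\le(n+1)^m$.

By independence, the two steps give $\E e^{\Phi_n(Z_n)}\ge(n+1)^{-k_0}e^{\Phi_0(Z_0)}$. Evaluating at the vertices shows that $\Phi_n(z)\le\min_sz(s)+1/2$. Dropping the quadratic term shows that $e^{\Phi_0(Z_0)}\ge\min_\alpha x^\alpha\prod_tH_{c_t}(\alpha)$. Since $e^{1/2}<2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We use the notation in (\ref{eq_W}).

\emph{Step 1: a lower bound on the benchmark.}
Fix $c_t\in\widehat\C_t$ for $t\le n$, and a plan $\delta$. For each state $s$, there are interpretations in $\C_1,\dots,\C_n$ that agree with $c_1,\dots,c_n$ in state $s$. Losses are nonnegative, so $\mu(s)\sum_{h,a}c(h|s)\delta(a|h)r(a,s)$ is at most the worst-case loss of $\delta$. Summing over $s$ and taking the infimum over $\delta$ gives
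\begin{equation}\label{eq_bayes}
mR_n(r)\ge\sum_hG_r\big(\mu(\cdot)c(h|\cdot)\big).
\end{equation}
Fix $\nu\in\Delta^o(S)$. The function $G_r$ is nondecreasing and homogeneous of degree one, so $G_r(x)\ge G_r(\nu)\min_sx(s)/\nu(s)$. By Lemma \ref{lm_chernoff},
\[
mR_n(r)\ge\umu\,G_r(\nu)\sum_h\min_s\frac{c(h|s)}{\nu(s)}
\ge\frac{\umu\,G_r(\nu)}{2(n+1)^{k_0}}\ \min_{\alpha\in\Delta(S)}\frac{\prod_tH_{c_t}(\alpha)}{\nu^\alpha}.
\]
The logarithm of the last fraction is continuous, concave in $(c_1,\dots,c_n)$ and convex in $\alpha$, and both domains are compact and convex. By the minimax theorem,
\[
\max_{c_1,\dots,c_n}\min_\alpha\frac{\prod_tH_{c_t}(\alpha)}{\nu^\alpha}=\min_\alpha\frac{\Pi_n(\alpha)}{\nu^\alpha}=\frac1{\Lambda_n(\nu)}.
\]
Taking the supremum over $\nu$, we obtain
\begin{equation}\label{eq_lower}
W_n(r)\le\frac{2m}{\umu}(n+1)^{k_0}R_n(r).
\end{equation}

\emph{Step 2: the supermartingale controls $\Lambda_n(\mu_n)$.}
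Fix $s$ and a history, and let $f(\alpha)=\log\big(\mu_n^\alpha/\Pi_n(\alpha)\big)$. This function is concave because $\Pi_n$ is log-convex. Each update divides a probability by at most $B$, so $\umu B^{-n}\le\mu_n^\alpha\le1$. Also $H_c(\alpha)\ge\sum_\theta\min_{s'}c(\theta|s')\ge1/B$, so $B^{-n}\le\Pi_n\le1$. Therefore
\[
\max f-\min f\le2n\log B+\log(1/\umu).
\]
Let $\beta$ maximize $f$. For $\gamma\in\Delta(S)$, put $\alpha=(1-1/n)\beta+\gamma/n$. Then $\alpha(s)\ge\gamma(s)/n$, and concavity gives
\[
f(\alpha)\ge f(\beta)-\frac{\max f-\min f}{n}\ge\log\Lambda_n(\mu_n)-\log(B^2/\umu).
\]
The map $\gamma\mapsto\alpha$ multiplies volume by $n^{-(m-1)}$, and the uniform average of $\gamma(s)$ is $1/m$. Keeping only the uniform part of $w_0$ in (\ref{eq_M}), restricted to the image of this map, gives
\begin{equation}\label{eq_laplace}
M_n\ge\frac{\umu}{mB^2n^m}\cdot\frac{\Lambda_n(\mu_n)}{\mu_n(s)}.
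\end{equation}

\emph{Step 3: conclusion.}
The action $a_n$ is optimal at $\mu_n$ and losses are nonnegative, so
\[
\mu_n(s)\,r(a_n,s)\le G_r(\mu_n)\le W_n(r)\Lambda_n(\mu_n).
\]
By (\ref{eq_laplace}) and (\ref{eq_lower}), after every history and for every $r$,
\[
r(a_n,s)\le\frac{mB^2n^m}{\umu}\,W_n(r)M_n\le\frac{2m^2B^2}{\umu^2}(n+1)^{k}R_n(r)M_n .
\]
In an $s$-scenario, $M_n$ is a nonnegative supermartingale that does not depend on $r$, and $M_0\le m/\umu$. Taking expectations proves part 1. By Ville's inequality, the event $\{\sup_nM_n\le M_0/\epsilon\}$ has probability at least $1-\epsilon$, which proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_learn}]
Condition 1 implies condition 2, because the DM can guess a most likely state.

Suppose that condition 3 fails, so that $\rho=\prod_{t=1}^\infty\rho_t(s,s')>0$ for some $s\ne s'$. Let $p_t$ and $q_t$ attain $\rho_t(s,s')$. The product laws $P=\bigotimes_tp_t$ and $Q=\bigotimes_tq_t$ are an $s$-scenario and an $s'$-scenario. Summing over histories of length $n$, the Cauchy--Schwarz inequality gives
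\[
\rho^2\le\Big(\sum_h\sqrt{P(h)Q(h)}\Big)^2\le2\sum_h\min\{P(h),Q(h)\}\le2\big(P(\hat s_n\ne s)+Q(\hat s_n\ne s')\big).
\]
Hence condition 2 fails.

Finally, suppose that condition 3 holds, and fix an $s$-scenario. The atom of $w_0$ at $(e_s+e_{s'})/2$ gives
\[
\sqrt{\frac{\mu_n(s')}{\mu_n(s)}}\le2M_n\prod_{t=1}^n\rho_t(s,s').
\]
A nonnegative supermartingale is almost surely bounded. So $\mu_n(s')\to0$ almost surely for each $s'\ne s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_rule}]
Let $\C$ be separated. By compactness and the equality case of the Cauchy--Schwarz inequality, $\overline H_\C<1$ at the midpoint of each edge. Hence $\rho_\C<1$. Fix $s$, and write the atom on the edge joining $e_s$ and $e_{s'}$ as $(1-\lambda_{s'})e_s+\lambda_{s'}e_{s'}$, with $0<\lambda_{s'}<1$. Let
\[
N_n=\sum_{s'\ne s}(1-\lambda_{s'})\Big(\frac{\mu_n(s')}{\mu_n(s)}\Big)^{\lambda_{s'}} .
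\]
By Proposition \ref{prop_step}, $N_n/\rho_\C^{\,n}$ is a nonnegative supermartingale in every $s$-scenario. Thus $N_n\to0$ almost surely, and the rule learns. A wrong guess requires $\mu_n(s')\ge\mu_n(s)$ for some $s'\ne s$, and hence $N_n\ge\min_{s'}(1-\lambda_{s'})$. By Markov's inequality, its probability is $O(\rho_\C^{\,n})$, uniformly over scenarios. In particular, $R_n(r)=O(\rho_\C^{\,n})$.

For the lower bound, let the edge joining $e_s$ and $e_{s'}$ attain $\rho_\C$, and let $\C$ be $B$-bounded. In this problem $G_r(x)\ge\min\{x(s),x(s')\}$. Insert this in (\ref{eq_bayes}), apply Lemma \ref{lm_chernoff} to the state space $\{s,s'\}$, and use the minimax theorem as before. The result is
\[
R_n(r)\ge\frac{\umu}{2m}(n+1)^{-3B^4}\rho_\C^{\,n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_div}]
\textbf{(Part 1.)} Let $v$ be as in the definition of scorability. If $\C=\{c\}$, the distributions $c(\cdot|s)$ are distinct, so we may and do take $v=\log c$. Update $\nu$ to $\nu*e^{v(\theta,\cdot)}$ when the source is $\C$, and use CML for all other sources. This rule is divisible and extends Bayes' rule. In an $s$-scenario, the increments of $\log(\mu_n(s)/\mu_n(s'))$ are bounded. By compactness, their conditional means exceed a positive constant. The strong law for bounded martingale differences then gives $\mu_n(s)\to1$ almost surely.
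\medskip

\noindent\textbf{(Part 2.)} \emph{Step 1: the procedure adds scores.}
Let $\Gamma_n(\nu,\theta)$ be the update at date $n$ when all sources are $\C$. Let $T_h(\nu)$ be the posterior reached from the prior $\nu$ after a history $h$ of $n$ signals from $\C$.

Fix $x\in\R^S_{++}$. For small $\epsilon>0$, there is an unambiguous source with three signals whose likelihood vectors are $\epsilon x$, $\epsilon\mathbf 1$ and $\mathbf 1-\epsilon x-\epsilon\mathbf 1$. Place this source first, followed by $n$ copies of $\C$. Let $T'_h$ be the composition of the updates at dates $2,\dots,n+1$ along $h$. By divisibility, the unambiguous signal may be moved to the end. Doing so for its first and second realizations gives, for every $\nu$,
\[
T'_h(\nu*x)=T_h(\nu)*x,\qquad T'_h(\nu)=T_h(\nu).
\]
Hence $T_h(\nu*x)=T_h(\nu)*x$ for all $\nu$ and $x$. With $\iota$ uniform, it follows that $T_h(\nu)=\nu*T_h(\iota)$. Maps of the form $\nu\mapsto\nu*x$ form a group, and $\Gamma_n(\cdot,\theta)=T_{(h',\theta)}\circ T_{h'}^{-1}$ for any history $h'$ of length $n-1$. So there are functions $v_n$ with $\Gamma_n(\nu,\theta)=\nu*e^{v_n(\theta,\cdot)}$. After adding $\log\mu$ to $v_1$, we have
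\begin{equation}\label{eq_scores}
\log\frac{\mu_n(s)}{\mu_n(s')}=\sum_{t=1}^n\big(v_t(\theta_t,s)-v_t(\theta_t,s')\big).
\end{equation}

\emph{Step 2: beliefs of the form (\ref{eq_scores}) fail.}
Consider the compact set
\[
\mathcal Z=\{p\otimes(e_s-e_{s'}):s\ne s',\ p\in\C^s\}\subset\R^{\Theta\times S}.
\]
The source is scorable exactly when some linear functional is positive on $\mathcal Z$. By the separation theorem, this holds exactly when $0$ is not in the convex hull of $\mathcal Z$. Since $\C$ is not scorable, there are finitely many triples $(p_i,s_i,s_i')$, with $s_i\ne s_i'$ and $p_i\in\C^{s_i}$, and numbers $\lambda_i>0$ such that
\begin{equation}\label{eq_balance}
\sum_i\lambda_i\,p_i\otimes(e_{s_i}-e_{s_i'})=0 .
\end{equation}
Let $\E_i$ and $\Pr_i$ refer to i.i.d.\ signals with law $p_i$, and let $Y_i=\log(\mu_n(s_i)/\mu_n(s_i'))$. By (\ref{eq_scores}) and (\ref{eq_balance}), $\sum_i\lambda_i\E_iY_i=0$. Choose $i$ with $\E_iY_i\le0$.

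Let $\kappa=\max\{3,\ 1/\min_{j,\theta}p_j(\theta)\}$ and $Y=Y_i-\E_iY_i$. Then $Y$ is a sum of independent centered variables $\xi_t$, each a function of one signal. Each satisfies $\xi_t^2\le\kappa\E_i\xi_t^2$ pointwise, so $\E_i\xi_t^4\le\kappa(\E_i\xi_t^2)^2$. Hence
\[
\E_iY^4=\sum_t\E_i\xi_t^4+3\sum_{t\ne t'}\E_i\xi_t^2\,\E_i\xi_{t'}^2\le\kappa(\E_iY^2)^2 .
\]
Suppose that $\E_iY^2>0$. H\"older's inequality gives $(\E_i|Y|)^2\ge(\E_iY^2)^3/\E_iY^4\ge\E_iY^2/\kappa$. Since $Y$ is centered, the Cauchy--Schwarz inequality gives
\[
(\E_i|Y|)^2=4\big(\E_i[\,|Y|\mathbf 1\{Y\le0\}]\big)^2\le4\,\E_iY^2\,{\Pr}_i(Y\le0).
\]
So $\Pr_i(Y\le0)\ge\eta$, where $\eta=1/(4\kappa)$. This also holds if $\E_iY^2=0$. On the event $Y\le0$ we have $Y_i\le0$, and thus $\mu_n(s_i)\le1/2$. There are finitely many triples, so one of them is chosen for infinitely many $n$. In that scenario $\mu_n(s_i)$ does not converge to $1$ in probability.
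\medskip

\noindent\textbf{(Part 3.)} Let $S=\{s,s'\}$, and let $\C$ be separated. Strict separation gives $g\in\R^\Theta$ with $g\cdot p>0$ on $\C^s$ and $g\cdot p<0$ on $\C^{s'}$. The threshold can be taken to be zero because probabilities sum to one. Set $v(\cdot,s)=g$ and $v(\cdot,s')=0$.

Now let $m\ge3$. The signals are the ordered pairs $(i,j)$ of distinct states, read as ``$i$ beats $j$.'' An antisymmetric matrix $y$ with entries in $[-0.3,0.3]$ defines the distribution
\[
p_y(i,j)=\Big(\frac12+y_{ij}\Big)\Big/\binom m2 .
\]
Let $\C^s$ consist of those $p_y$ with $y_{sj}=0.1$ for all $j\ne s$, and let $\C=\prod_s\C^s$. This source is separated, because $y_{ss'}$ equals $0.1$ on $\C^s$ and $-0.1$ on $\C^{s'}$.

Put $d=0.1\,m/(m-2)\le0.3$. For $s\ne s'$, define the antisymmetric matrix $y^{ss'}$ by
\[
y^{ss'}_{sj}=0.1\ \ (j\ne s),\qquad y^{ss'}_{s'j}=d\ \ (j\ne s,s'),\qquad y^{ss'}_{ij}=0\ \ (i,j\notin\{s,s'\}).
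\]
Let $p^{ss'}\in\C^s$ be the associated distribution. We claim that $\sum_{s'\ne s}y^{ss'}=\sum_{s'\ne s}y^{s's}$ for each $s$. At an entry $(s,j)$ with $j\ne s$, the left side is $0.1(m-1)$ and the right side is $-0.1+(m-2)d=0.1(m-1)$. At an entry $(i,j)$ with $i,j,s$ distinct, the left side is $d-d=0$ and the right side is $0.1-0.1=0$. This proves the claim.

It follows that $\sum_{s'\ne s}p^{ss'}=\sum_{s'\ne s}p^{s's}$ for each $s$. Summing over ordered pairs,
\[
\sum_{s\ne s'}p^{ss'}\otimes(e_s-e_{s'})=\sum_s\Big(\sum_{s'\ne s}p^{ss'}-\sum_{s'\ne s}p^{s's}\Big)\otimes e_s=0 .
\]
Thus $0$ lies in the convex hull of $\mathcal Z$, and $\C$ is not scorable.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Birg\'e, L. (1984): ``Sur un th\'eor\`eme de minimax et son application aux tests,'' \emph{Probability and Mathematical Statistics}, 3.

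Blum, A. and A. Kalai (1999): ``Universal Portfolios With and Without Transaction Costs,'' \emph{Machine Learning}, 35.

Brand\~ao, F., A. Harrow, J. Lee and Y. Peres (2020): ``Adversarial Hypothesis Testing and a Quantum Stein's Lemma for Restricted Measurements,'' \emph{IEEE Transactions on Information Theory}, 66.

Che, Y.-K., L. Li and T. Luo (2026): ``Learning Against Nature: Minimax Regret and the Price of Robustness,'' arXiv:2602.15246.

Cheng, X. (2023): ``Improving Robust Decisions with Data,'' arXiv:2310.16281.

Condorcet, Marquis de (1785): \emph{Essai sur l'application de l'analyse \`a la probabilit\'e des d\'ecisions rendues \`a la pluralit\'e des voix}, Paris.

Cripps, M. (2018): ``Divisible Updating,'' working paper.

Epstein, L. and M. Schneider (2007): ``Learning Under Ambiguity,'' \emph{Review of Economic Studies}, 74.

Fau{\ss}, M., A. Zoubir and H. V. Poor (2020): ``Minimax Optimal Sequential Hypothesis Tests for Markov Processes,'' \emph{Annals of Statistics}, 48; arXiv:1811.04286.

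Fau{\ss}, M., A. Zoubir and H. V. Poor (2021): ``Minimax Robust Detection: Classic Results and Recent Advances,'' arXiv:2105.09836.

Goldenshluger, A., A. Juditsky and A. Nemirovski (2015): ``Hypothesis Testing by Convex Optimization,'' \emph{Electronic Journal of Statistics}, 9.

Gr\"unwald, P. and A. P. Dawid (2004): ``Game Theory, Maximum Entropy, Minimum Discrepancy and Robust Bayesian Decision Theory,'' \emph{Annals of Statistics}, 32.

Gul, F. and W. Pesendorfer (2018): ``Evaluating Ambiguous Random Variables and Updating by Proxy,'' working paper.

Hazan, E., A. Agarwal and S. Kale (2007): ``Logarithmic Regret Algorithms for Online Convex Optimization,'' \emph{Machine Learning}, 69.

Huber, P. and V. Strassen (1973): ``Minimax Tests and the Neyman--Pearson Lemma for Capacities,'' \emph{Annals of Statistics}, 1.

Kakutani, S. (1948): ``On Equivalence of Infinite Product Measures,'' \emph{Annals of Mathematics}, 49.

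Le Cam, L. (1973): ``Convergence of Estimates Under Dimensionality Restrictions,'' \emph{Annals of Statistics}, 1.

Liang, Y. (2019): ``Learning from Unknown Information Sources,'' working paper.

Mishra, H., M. Nussbaum and M. Wilde (2023): ``On the Optimal Error Exponents for Classical and Quantum Antidistinguishability,'' arXiv:2309.03723.

Mosonyi, M., Z. Szil\'agyi and M. Weiner (2020): ``On the Error Exponents of Binary State Discrimination with Composite Hypotheses,'' arXiv:2011.04645.

Reshidi, P., J. Thereze and M. Zhang (2025): ``Asymptotic Learning with Ambiguous Information,'' \emph{American Economic Journal: Microeconomics}.

Robbins, H. (1970): ``Statistical Methods Related to the Law of the Iterated Logarithm,'' \emph{Annals of Mathematical Statistics}, 41.

Shishkin, D. and P. Ortoleva (2019): ``Ambiguous Information and Dilation: An Experiment,'' working paper.

Tang, R. (2020): ``A Theory of Updating Ambiguous Information,'' arXiv preprint, December 2020.

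Young, H. P. (1975): ``Social Choice Scoring Functions,'' \emph{SIAM Journal on Applied Mathematics}, 28.

}
\end{document}
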